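# Reinforcement Learning via Reachability: One Reset Saves Exponentially Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for *reinforcement learning* (RL) with *reachability specifications* are commonly transferred to $\omega$-regular specifications by wrapping the simulator so that it presents a reachability task. The standard wrappers follow a single trajectory, and they contain a parameter that must be tuned to the unknown transition probabilities. We ask what it costs to remove this parameter while keeping both the single trajectory and *exact optimality*. The cost is exponential. For MDPs with $n$ states and two actions, every such wrapper needs $2^{\lfloor (n-4)/3\rfloor}$ states, already for safety. With $n$ actions, the optimal size is $2^{(1+o(1))n}$. In contrast, a wrapper that may reset the simulator once per run needs only polynomially many states. The lower bound follows by locating singularities of the wrapper's value functions. The one-reset construction uses the MDP's own rare events in place of a bound on its minimum transition probability.

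## 1 Introduction

Reinforcement learning from temporal specifications seeks a policy that maximizes the probability of satisfying a formula in an unknown Markov Decision Process (MDP). Finite-sample guarantees are impossible without further assumptions (Alur et al., 2022; Yang et al., 2022), so recent work studies convergence in the limit. For reachability, Palasamudram et al. (2026) give a learner that almost surely outputs only optimal policies from some stage onward. It needs no knowledge of the minimum transition probability $p_{\min}$.

That work treats reachability as the primitive to which all $\omega$-regular learning reduces. For unknown MDPs, it appeals to the simulatable conversion of Hahn et al. (2019, 2020). This conversion is correct only once a parameter passes a threshold that depends on the transition probabilities. Thus the learner needs no prior knowledge, but the conversion does. This raises two questions: *How large must an exact conversion to reachability be if it follows one trajectory and knows nothing about the probabilities? How much does a second trajectory help?*

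In this work, we answer both. For parity specifications on $n$ states and an action set $A$, we obtain the following bounds.

| Resets within a run | States of the reachability task | Result |
|---|---|---|
| none | at least $2^{\lfloor (n-4)/3\rfloor}$, with two actions | Theorem 3.1 |
| none | at least $2^{(1-o(1))n}$, with $n$ actions | Theorem 3.1 |
| none | $O(2^n n^2\lvert A\rvert^2)$ suffice | Theorem 4.2 |
| one | $O(n^4\lvert A\rvert^2)$ suffice | Theorem 4.3 |

The lower bound is our main result (Section 3). It holds for safety, and it allows arbitrary new actions, arbitrary randomization, and arbitrary post-processing of the learned policy. The upper bounds (Section 4) show that its exponent is sharp with $n$ actions, and that a single reset removes the exponential cost.

**Related work.** For known MDPs, $\omega$-regular objectives reduce to reaching accepting end components (Courcoubetis & Yannakakis, 1995; de Alfaro, 1997). For unknown MDPs, Alur et al. (2022) introduced *step-wise sampling-based reductions*, which are our reset-free reductions. They ruled out robust reductions from safety and reachability to discounted rewards. We know of no published lower bound on the size of step-wise reductions to reachability.

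Le et al. (2024) give a parameter-free translation to limit-average rewards. Its reward machine stores the set of observed transitions, so it has exponential size, and its target objective is more general than reachability. Chang & Bansal (2026) give a model-free reachability learner for MDPs without non-terminal end components. They also note that the threshold of Hahn et al. depends on the unknown probabilities.

Several of our ingredients are known. Slowly leaking states underlie the impossibility results of Alur et al. and Yang et al. Viewing reachability probabilities as rational functions is standard in parametric verification (Daws, 2004) and in finite-state coin simulation (Mossel & Peres, 2005). Our final counting step is a fooling-set argument, and the bets of Section 4 are a simple form of elicitation (Savage, 1971). The stages in Theorem 4.3 are modeled on the successive guesses for $p_{\min}$ of Palasamudram et al.

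## 2 Preliminaries

**Markov Decision Processes.** Let $\mathcal M=(S,A,s_0,P)$ be a finite MDP with $n=|S|$, in which every action is available at every state. Policies may be randomized and history-dependent. We write MD for memoryless deterministic. An *edge* is a triple $(s,a,s')$ with $P(s,a,s')>0$. Let $r_s$ be the maximal probability of visiting $s$ from $s_0$, and call $s$ *reachable* if $r_s>0$.

An *end component* (EC) is a nonempty set of state-action pairs whose edges stay among its states and connect them strongly. Two ECs that share a state have an EC as their union. We use two standard facts (Baier & Katoen, 2008, Chapter 10).

- **(F1)** For reaching a set, and for avoiding one, some MD policy is optimal from every state. The optimal reachability value is the supremum of the finite-horizon values.
- **(F2)** Under any policy, the pairs played infinitely often almost surely form an EC. Choosing uniformly among the actions of an EC almost surely traverses each of its edges infinitely often.

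**Specifications.** A *parity specification* assigns a priority $\mathrm{pr}(s)\in\mathbb N$ to each state. A run is accepted if the largest priority seen infinitely often is even. Every $\omega$-regular specification takes this form after a product with a deterministic automaton, and $n$ then counts product states. Avoiding an absorbing state $\bot$ is a special case, which we call *safety*.

A state $t$ is *good* if $\mathrm{pr}(t)$ is even and $t$ lies in an EC with no larger priority. Let $W$ be the set of good states. For $T\subseteq S$, let $V_T(s)$ be the maximal probability of reaching $T$ from $s$, and put $Q_T(s,a)=\sum_{s'}P(s,a,s')V_T(s')$.

**Wrappers and reductions.** The function $P$ is accessible only through a simulator, with operations $\mathsf{step}(a)$ and $\mathsf{reset}$.

**Definition 2.1 (Wrapper).** A wrapper $\mathcal R$ has a finite state set $U$, an initial state $u_0$, a target set, and a map $\beta:U\to S$ with $\beta(u_0)=s_0$ that records the simulator's state. Each $u\in U$ has a finite nonempty set of *moves*. A move is a probability distribution over instructions of three kinds:

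1. Go to a given $u'$ with $\beta(u')=\beta(u)$.
2. Call $\mathsf{step}(a)$, observe $s'$, and go to $\varphi(s')$. Here $a$ and $\varphi:S\to U$ are given, and $\beta\circ\varphi$ is the identity.
3. Call $\mathsf{reset}$ and go to a given $u'$ with $\beta(u')=s_0$.

For each $P$, this defines a reachability task $\mathcal R(P)$ whose actions are the moves. Its *size* is $|U|$. Wrappers that never use the third kind of instruction are *reset-free*. They are those of Alur et al. (2022, Definition 4). We count only the resets inside a run of $\mathcal R(P)$. A learner may always restart $\mathcal R(P)$ itself.

**Definition 2.2 (Reduction).** A reduction is a wrapper together with a *decoder* that maps policies of the wrapper to policies of $\mathcal M$. Both depend only on $(S,A,s_0,\mathrm{pr})$.

- It is *exact* if, for every $P$, every optimal policy of $\mathcal R(P)$ decodes to an optimal policy.
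- It is *stable* if, for every $P$, there is $\varepsilon>0$ such that every $\varepsilon$-optimal policy of $\mathcal R(P)$ decodes to an optimal policy.

Every stable reduction is exact.

## 3 Reductions Without Resets

This section presents the lower bound. The complete proof is in Appendix A.

### 3.1 Overview and Intuition

Suppose an absorbing state acquires a tiny probability of leaking to $\bot$. Its safety value drops from $1$ to $0$. No reachability value can drop in this way, because reachability values are lower semicontinuous in $P$. This alone does not rule out an exact reduction, which need not preserve values. The proof rests on three observations.

1. **Exact decisions reveal values (Lemma A.2).** Let the first decision be between a gamble with success probability $b$ and a subsystem with safety value $v$. A single trajectory sees only one of the two. To switch exactly at $b=v$, the wrapper must express $v$ as an affine function of its own optimal values.
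2. **Values reveal cycles (Lemmas A.3 and A.4).** In our subsystem, $v$ has a singularity that identifies a word $\sigma$ of actions around a cycle. The wrapper can reproduce it only if, from some state, its optimal policy repeats $\sigma$ without deviating.
3. **Different words need different states.** Vanishing leaks cannot make the other words less attractive in the limit. Hence repeating $\sigma$ from that state is also optimal when nothing leaks. For generic probabilities, a state can serve only one word in this way.

### 3.2 The Hard Family

Let $|A|\ge2$, and let $d$ be the least integer with $\binom d{\lfloor d/2\rfloor}\ge|A|$. Assume $n\ge d+5$, and put $\ell=\lfloor (n-4)/(d+1)\rfloor$.

**States.** There are the initial state $s_0$, absorbing states $\top$ and $\bot$, cycle states $c_0,\dots,c_\ell$, and disjoint sets $X_1,\dots,X_\ell$ of $d$ *pits* each. Any remaining states are absorbing and are never entered. For each $j$, fix distinct subsets $X_{j,a}\subseteq X_j$ of size $\lfloor d/2\rfloor$, one for each $a\in A$. The specification is to avoid $\bot$.

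**Transitions.** The parameters are $b\in(0,1)$, a word $\sigma\in A^\ell$, a leak rate $\eta\in[0,1)$, and a vector
$$q=(q_0,(q_{j,a})_{j,a})\in\Gamma:=(0,1)^{1+\ell|A|}.$$

- At $s_0$, one fixed action, the *gamble*, leads to $\top$ with probability $b$ and otherwise to $\bot$. All other actions lead to $c_0$.
- At $c_0$, every action continues to $c_1$ with probability $q_0$ and otherwise leads to $\bot$.
- At $c_j$ with $j\ge1$, action $a$ continues to $c_{(j+1)\bmod(\ell+1)}$ with probability $q_{j,a}$. Otherwise it leads to a uniformly random pit of $X_{j,a}$.
- The pits in $\bigcup_jX_{j,\sigma_j}$ are absorbing, and we call them *sealed*. Every other pit leads to $\bot$ with probability $\eta$ and otherwise stays in place.

Playing $\sigma_j$ at each $c_j$ is safe from $c_0$ with probability
$$v_\sigma(q)=1-\frac{1-q_0}{1-q_0\prod_{j=1}^\ell q_{j,\sigma_j}}.\tag{1}$$

### 3.3 Main Bound

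**Theorem 3.1.** *Every exact reset-free reduction for this safety specification has at least*
$$|A|^{\lfloor (n-4)/(d+1)\rfloor}$$
*states. This holds even if the decoder need only be correct on MD policies that are optimal from every state of the wrapper.*

*Proof sketch.* Fix one generic $q$ near $(\frac12,\dots,\frac12)$. For each $\sigma$, let $\eta\to0$ along a sequence on which one wrapper policy stays optimal. Then $v_\sigma$ is an affine combination of that policy's limiting values. By genericity, this is an identity of rational functions.

The function (1) has no limit as $q_0$ and all $q_{j,\sigma_j}$ tend to $1$. This forces a wrapper state $u_\sigma$ from which only $\sigma$ is played and whose value function determines $\sigma$. By lower semicontinuity, that value is also optimal at $u_\sigma$ when $\eta=0$. The instance with $\eta=0$ is the same for all words, so genericity makes $\sigma\mapsto u_\sigma$ injective. ∎

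For $|A|=2$ we have $d=2$, and the bound is $2^{\lfloor(n-4)/3\rfloor}$. If $|A|\to\infty$ and $\log|A|=o(n)$, then $d=(1+o(1))\log_2|A|$, and the bound is $2^{(1-o(1))n}$.

**Remark 3.2.** A wrapper with one extra state can choose at random among several wrappers. So, up to that state, the bound also covers the total size of any family of reachability tasks fixed in advance. It does not cover algorithms that redesign the task after seeing data.

## 4 Upper Bounds

We now match the exponent of Theorem 3.1 and then show that one reset suffices for polynomial size. Both constructions obtain the policy from answers to binary questions.

**Experiments and bets.** An *experiment* is a part of a wrapper, and its *value* is the optimal probability of reaching the target from its start. To *win* is to enter the target. To *lose* is to enter an absorbing non-target state. To *navigate to $s$* is to let the agent choose actions until the simulator is in $s$. From $s_0$, this multiplies the value of what follows by $r_s$.

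A *bet* is a wrapper state over $s_0$ with two moves, *yes* and *no*. They lead to experiments with values $Y$ and $N$. Our wrappers begin by choosing one of $K$ bets uniformly at random. A policy *answers yes* to a bet if it then chooses yes with probability at least $\frac12$. Otherwise it answers no.

The answers are *correct* if they are yes whenever $Y>N$ and no whenever $Y<N$. Nothing is required when $Y=N$. An incorrect answer costs at least $|Y-N|/(2K)$ in value, and there are finitely many bets. Hence a reduction is stable if it turns every correct list of answers into an optimal policy.

**From comparisons to policies.** A *comparator* declares a winner between any two distinct pairs $(s,a)$ and $(s',a')$. Whenever $r_s=r_{s'}>0$ and their $Q_W$-values differ, the winner must be the pair with the larger value.

**Lemma 4.1.** *There is a family of reset-free bets, using $O(n^4|A|)$ states, whose correct answers determine:*

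1. *a set $Z$ that agrees with $W$ on reachable states;*
2. *together with any comparator, an optimal policy for the parity specification.*

*Both are computable in polynomial time.*

The proof is in Appendix B. It remains to build a comparator.

**Theorem 4.2.** *Every parity specification has a stable reset-free reduction of size $O(2^nn^2|A|^2)$.*

*Proof.* For each $T\subseteq S$ and each pair $(s,a)$, take the experiment that navigates to $s$, plays $a$, and then wins on reaching $T$. It has $O(n)$ states and value $r_sQ_T(s,a)$. For each $T$ and each two pairs, add a bet between their experiments. Also include the bets of Lemma 4.1.

The decoder computes $Z$ and reads the bets with $T=Z$. Since $Q_Z=Q_W$ at reachable states, these bets form a comparator. ∎

Thus the optimal reset-free size is $2^{(1+o(1))n}$ whenever $|A|\to\infty$ and $\log|A|=o(n)$.

**Theorem 4.3.** *Every parity specification has a stable reduction of size $O(n^4|A|^2)$ in which no run resets more than once. The wrapper and the decoder are computable in polynomial time.*

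*Proof sketch.* An agent stopping at $x$ may try to show that $x$ is good by returning to it. This fails with a probability $\theta_x$ that is zero exactly on $W$. Alternatively, the agent may reset and accept a fixed risk $\lambda$. If $\lambda$ is positive and at most every positive $\theta_x$, then stopping is worth $1$ on $W$ and exactly $1-\lambda$ elsewhere. The agent therefore maximizes the probability of reaching $W$.

The risk $\lambda$ is generated by the return test of another state $t$. The decoder cannot tell which $t$ are reachable, and an unreachable $t$ gives $\lambda=0$. It therefore examines the candidates in order of decreasing risk, with an error margin for those not yet examined, and stops at the first decisive comparison. Appendix C gives the complete proof. ∎

**Corollary 4.4.** *Take any reachability learner whose policy values converge almost surely to the optimum on every finite MDP. Run it on either wrapper and decode its outputs. Almost surely, all but finitely many decoded policies are optimal for the parity specification.*

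*Proof.* The outputs are eventually $\varepsilon$-optimal for the $\varepsilon$ of Definition 2.2. ∎

## 5 Concluding Remarks and Future Work

Exact $\omega$-regular learning reduces to a single reachability task with no prior knowledge of the probabilities. If each run of that task follows one trajectory, exponential size is necessary and sufficient. With two trajectories, polynomial size suffices.

Our results concern size and exactness. They give no sample complexity bound, since the gaps between the two sides of a bet can be very small. For two actions, the optimal reset-free exponent remains between $n/3$ and $n$. It is also open whether polynomial size suffices without resets when a fixed additive loss is allowed.

## Appendix A Proof of Theorem 3.1

Fix a reset-free reduction that is correct on MD policies optimal from every state. We may make its target states absorbing, by turning each of their moves into an internal self-loop. This changes no policy's value.

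Let $U_0$ be the set of wrapper states over $s_0$. Let $U_c$ be those over cycle states, and $U_e$ those over pits or $\bot$. As there are no resets, no transition enters $U_0$ from outside, and $U_e$ is closed. Write $V^*$ for the optimal value in $\mathcal R(P)$.

### A.1 Reading the Safety Value from the Wrapper

**Lemma A.1.** *There is a nonempty open set $O\subseteq\Gamma$ such that, for all $q\in O$, all $\sigma$, and all $\eta>0$, the optimal safety value at $c_0$ is $v_\sigma(q)$.*

*Proof.* By (F1), it suffices to compare words $\tau\in A^\ell$. An unsealed pit leads to $\bot$ almost surely. So the value of $\tau$ is
$$\sum_{j=1}^\ell \Pr\nolimits_\tau[\text{the cycle is left at }c_j]\cdot\frac{|X_{j,\tau_j}\cap X_{j,\sigma_j}|}{\lfloor d/2\rfloor}.$$
This is continuous in $q$ and independent of $\eta>0$. When all coordinates of $q$ equal $\frac12$, the exit probabilities are positive and independent of $\tau$. There $\sigma$ is the unique maximizer. These finitely many strict inequalities persist on a neighborhood. ∎

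**Lemma A.2.** *There is a finite set $\Lambda$ of affine functions on $\mathbb R^{U_c}$, depending only on the wrapper, with the following property. For all $q\in O$, all $\sigma$, and all $\eta>0$, some $L\in\Lambda$ satisfies*
$$v_\sigma(q)=L(V^*|_{U_c}).$$

*Proof.* Fix $q,\sigma,\eta$, put $v=v_\sigma(q)\in(0,1)$, and let $b$ vary. The part of $\mathcal R(P)$ outside $U_0$ is closed and independent of $b$. Fix an MD policy that is optimal from all its states.

Extend this policy by an MD choice $\chi$ of moves on $U_0$. The value of the extension at $u\in U_0$ has the form
$$F_{\chi,u}(b)=\alpha_{\chi,u}+\gamma_{\chi,u}\,b+\sum_{u'\in U_c}w_{\chi,u,u'}V^*(u').$$
The coefficients depend only on the wrapper, $\chi$, and $u$. Indeed, all instructions before the first simulator call are internal, that call leaves $U_0$, and the values over $\top$ and $\bot$ depend on no parameter.

The extension is optimal from every state exactly when $F_{\chi,u}(b)\ge F_{\chi',u}(b)$ for all $u$ and $\chi'$. The set of such $b$ is a relatively closed interval in $(0,1)$. By (F1), these finitely many intervals cover $(0,1)$. So, for some $\delta>0$, one choice $\chi$ is optimal on $[v-\delta,v]$ and one choice $\chi'$ is optimal on $[v,v+\delta]$. In particular,
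$$F_{\chi,u}(v)=F_{\chi',u}(v)\quad\text{for all }u\in U_0.\tag{2}$$

Suppose $\gamma_{\chi,u}=\gamma_{\chi',u}$ for all $u$. Then the extension by $\chi$ is optimal from every state on both sides of $v$. Its decoded policy is therefore optimal on both sides. By Lemma A.1, that policy must gamble with probability $0$ for $b<v$ and with probability $1$ for $b>v$. This is a contradiction.

Hence the slopes differ for some $u$, and (2) can be solved for $v$. The solution is an affine function of $V^*|_{U_c}$ determined by $(\chi,\chi',u)$. There are finitely many such triples. ∎

### A.2 Vanishing Leaks and a Generic Point

Let $h^{\sigma,\eta}=V^*|_{U_e}$. This vector does not depend on $b$ or $q$. At $\eta=0$ it does not depend on $\sigma$ either, and we call it $h^0$.

For each $\sigma$, use compactness to fix a sequence of positive $\eta_i\to0$ along which $h^{\sigma,\eta_i}$ converges. Call the limit $h^\sigma$. Then
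$$h^\sigma\ge h^0,\quad\text{with equality over }\bot\text{ and over the sealed pits.}\tag{3}$$
For the inequality, note that each finite-horizon value is continuous in $\eta$ and is at most $h^{\sigma,\eta}$. Let $i\to\infty$, and then take the supremum over horizons. The equality holds because runs from those states never meet a transition that depends on $\eta$.

Let $\rho$ be an MD choice of moves on $U_c$, and let $h\in[0,1]^{U_e}$. For $u\in U_c$, let $\Phi_u(\rho,h;q)$ be the expected payoff of following $\rho$ from $u$. The payoff is $1$ if the target is reached within $U_c$, it is $h(u')$ if the run leaves $U_c$ to $u'$, and it is $0$ otherwise.

The function $\Phi_u$ is affine and nondecreasing in $h$. It is also a rational function of $q$ on $\Gamma$. To see this, note that the transition probabilities are affine in $q$ and have constant support on $\Gamma$. Delete the states that can reach neither the target nor $U_e$, and apply Cramer's rule.

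Consider the following finitely many rational functions of $q$, over all $\sigma,\rho,\rho',u$ and $L\in\Lambda$:
$$v_\sigma(q)-L\big(\Phi(\rho,h^\sigma;q)\big),\qquad \Phi_u(\rho,h^0;q)-\Phi_u(\rho',h^0;q).$$
The zero set of a nonzero rational function has measure zero. So we can fix $q^*\in O$ such that *each of these functions that vanishes at $q^*$ vanishes on all of $\Gamma$*.

Fix $\sigma$. For each $i$, take the parameters $(q^*,\sigma,\eta_i)$ and choose an MD policy optimal from every state, together with a function $L$ from Lemma A.2. Along a subsequence, $L$ is constant, and so is the restriction $\rho_\sigma$ of the policy to $U_c$. On this subsequence,
$$V^*|_{U_c}=\Phi(\rho_\sigma,h^{\sigma,\eta_i};q^*)\ge\Phi(\rho,h^{\sigma,\eta_i};q^*)\quad\text{for every }\rho.$$
Let $i\to\infty$. By the choice of $q^*$ and by (3), respectively,
$$v_\sigma(q)=L\big(\Phi(\rho_\sigma,h^\sigma;q)\big)\quad\text{for all }q\in\Gamma,\tag{4}$$
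$$\Phi_u(\rho_\sigma,h^\sigma;q^*)\ge\Phi_u(\rho,h^0;q^*)\quad\text{for all }u,\rho.\tag{5}$$

### A.3 A State for Every Word

Consider the chain induced by $\rho_\sigma$, and abbreviate $\Phi_u(q)=\Phi_u(\rho_\sigma,h^\sigma;q)$. A state over $c_j$ with $j\ge1$ is *deviating* if its move calls an action other than $\sigma_j$ with positive probability. A state of $U_c$ is *pure* if no path from it, including the empty path, leads to a deviating state. These notions do not depend on $q\in\Gamma$. Target states in $U_c$ are pure.

**Lemma A.3.** *For some pure state $u$, the function $\Phi_u$ is not a polynomial.*

*Proof.* Suppose otherwise, and let $I$ be the set of impure states. Then
$$\Phi_I(q)=T(q)\Phi_I(q)+\xi(q),$$
where $T(q)$ is the transition matrix restricted to $I$. The vector $\xi(q)$ collects the transitions to pure states and to $U_e$, so it is polynomial.

Let $q^1$ be the boundary point at which $q_0$ and all $q_{j,\sigma_j}$ equal $1$ and all other coordinates equal $\frac12$. Each entry of $T(q)$ is a nonnegative combination of $1$ and the coordinates of $q$. So $T(q^1)$ is substochastic and has the same support as $T(q)$ for $q\in\Gamma$.

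Every impure state has a path within $I$ to a deviating state. At a deviating state, the row sum of $T(q^1)$ is less than $1$. Hence $\mathrm{Id}-T(q^1)$ is invertible.

It follows that every $\Phi_u(q)$ has a limit as $q\to q^1$ in $\Gamma$. By (4), so does $v_\sigma(q)$. But for any integer $k\ge1$, we may approach $q^1$ with $q_{j,\sigma_j}=q_0^{k/\ell}$ for all $j$. By (1), the limit along this curve is $k/(k+1)$. This depends on $k$, which is a contradiction. ∎

**Lemma A.4.** *If $u$ is pure and $\Phi_u$ is not a polynomial, then $\Phi_u$ depends on the variable $q_{j,a}$ if and only if $a=\sigma_j$.*

*Proof.* From $u$, the successive simulator calls go around the cycle starting at $\beta(u)$. Their continuation probabilities are $q_0,q_{1,\sigma_1},\dots,q_{\ell,\sigma_\ell}$, in cyclic order from that position. Let $M_k$ be the product of the first $k$ of them. It is a monomial of degree $k$.

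Runs that reach the target after exactly $k$ calls, all continuing, contribute $\alpha_kM_k$ to $\Phi_u$. Runs that leave the cycle at call $k+1$ contribute $\gamma_k(M_k-M_{k+1})$. Here $\alpha_k,\gamma_k\in[0,1]$ are the expected payoffs from such runs when the continue-or-leave outcomes of the calls are prescribed. They do not depend on $q$. Therefore
$$\Phi_u(q)=\sum_{k\ge0}e_kM_k,\qquad |e_k|\le2.$$

This power series converges absolutely when all coordinates lie in $(-1,1)$. It contains no $q_{j,a}$ with $a\ne\sigma_j$. As it is not a polynomial, $e_k\ne0$ for some $k\ge\ell+1$, and this $M_k$ contains every $q_{j,\sigma_j}$. So the derivative with respect to each $q_{j,\sigma_j}$ is a nonzero power series, which cannot vanish on the open set $\Gamma$. ∎

*Proof of Theorem 3.1.* For each $\sigma$, choose a state $u_\sigma$ by Lemma A.3. From a pure state, the cycle is left only to $\bot$ or to a sealed pit. So (3) gives
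$$\Phi_{u_\sigma}(\rho_\sigma,h^\sigma;\cdot)=\Phi_{u_\sigma}(\rho_\sigma,h^0;\cdot).$$
Together with (5), this yields
$$\Phi_{u_\sigma}(\rho_\sigma,h^0;q^*)=\max_\rho\Phi_{u_\sigma}(\rho,h^0;q^*).$$

Suppose $u_\sigma=u_\tau=u$. Then $\Phi_u(\rho_\sigma,h^0;\cdot)$ and $\Phi_u(\rho_\tau,h^0;\cdot)$ agree at $q^*$, and hence on all of $\Gamma$. They depend on the same variables, so $\sigma=\tau$ by Lemma A.4. Thus $|U|\ge|A|^\ell$. ∎

## Appendix B Proof of Lemma 4.1

**Detecting end components.** Let $m=n^2|A|$ be the number of triples in $S\times A\times S$. For a state $t$ and a triple $e$, let $\nu(t,e)$ be the maximal probability of traversing $e$ from $t$. Introduce the following bet.

- *Yes:* navigate to $t$, then let the agent act, and win on traversing $e$. The value is $r_t\nu(t,e)$.
- *No:* navigate to $t$, then win with probability $1/(2m)$. The value is $r_t/(2m)$.

These $nm$ bets use $O(n)$ states each. Let $E_t$ be the set of triples answered yes for $t$. If $t$ is reachable, correctness implies that $E_t$ contains only edges, and that it contains every $e$ with $\nu(t,e)\ge1/m$.

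Define an *$E_t$-component* like an EC, with $E_t$ in place of the edge set. Each of its pairs is required to have a successor in $E_t$.

*Claim. If $t$ is reachable, the $E_t$-components containing $t$ are exactly the ECs containing $t$.*

If $C$ is an EC containing $t$, every edge $e$ of $C$ has $\nu(t,e)=1$ by (F2). So $C$ is an $E_t$-component.

Conversely, let $C$ be an $E_t$-component containing $t$. Suppose its pairs have some edges outside $E_t$. Start at $t$ and play uniformly in $C$ until one of those edges is traversed. Until then the run stays in $C$, whose states are strongly connected by true edges. So this happens almost surely. One of those edges $e$ therefore has $\nu(t,e)\ge1/m$, a contradiction. Hence $C$ is an EC, which proves the claim.

Let $Z$ consist of the states $t$ of even priority that lie in an $E_t$-component with no larger priority. By the claim, $Z$ agrees with $W$ on reachable states.

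Let $C_t$ be the union of the $E_t$-components containing $t$. It may be empty. Let $S_t$ consist of $t$ and the states of $C_t$. The *exits* of $t$ are the pairs in $(S_t\times A)\setminus C_t$. The usual maximal end component algorithm computes all these sets in polynomial time.

For reachable $t$, the set $C_t$ is the maximal EC containing $t$, if there is one. Hence the exits of $t$ belong to no EC, and $r_s=r_t>0$ for all $s\in S_t$.

**Ranking.** Suppose a winner is declared between every two items of a finite list of numbers, and the larger item wins whenever they differ. Then sorting by decreasing number of wins puts the list in nonincreasing order. Indeed, if $x>y$, then $x$ beats every item that is at most $y$, including $y$. The item $y$ can beat only the other such items.

In particular, a comparator selects an exit of maximal $Q_W$-value for each reachable $t$ that has an exit.

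**The decoded policy.** The policy proceeds in phases, and the first starts at $s_0$. A phase starting at $t$ is of one of three types.

1. If $S_t$ contains some $z\in Z$, play uniformly in $C_t$ until $z$ is visited. Then play uniformly forever in a component witnessing $z\in Z$.
2. Otherwise, if $t$ has no exit, play arbitrarily forever.
3. Otherwise, let $(s,a)$ be the selected exit. Play uniformly in $C_t$ until $s$ is visited, which takes no steps if $s=t$. Play $a$, and start a new phase at the successor.

On any other history, the policy acts arbitrarily.

Only reachable states occur in a run. A phase of type 1 has $V_W(t)=1$, and its run is accepted almost surely. A phase of type 2 has $V_W(t)=0$.

In a phase of type 3, reaching $W$ requires playing an exit, and any chosen exit can be played with probability one. So $V_W(t)$ is the largest $Q_W$-value of an exit, which is $Q_W(s,a)$. Consequently, the values of $V_W$ at the starts of phases form a bounded martingale.

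Each phase of type 3 ends almost surely by playing a pair that belongs to no EC. By (F2), there are almost surely finitely many such phases. Optional stopping shows that the last phase is of type 1 with probability $V_W(s_0)$. So the policy is accepted with at least this probability.

By (F2), almost every accepted run of any policy visits $W$. Hence no policy does better. ∎

## Appendix C Proof of Theorem 4.3

Include the bets of Lemma 4.1. We add bets whose correct answers give a comparator.

### C.1 Three Experiments

**$\mathsf{Return}(x)$.** This starts with the simulator at $x$. If $\mathrm{pr}(x)$ is odd, it loses. Otherwise the agent chooses actions. It wins on returning to $x$ after at least one step, and it loses on meeting a larger priority. Write the value as $1-\theta_x$.

We have $\theta_x=0$ if and only if $x\in W$. If $x$ is good, uniform play in a witnessing EC wins almost surely. Conversely, an MD policy of value $1$ makes $x$ recurrent, and its recurrent class gives an EC with no larger priority.

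**$\mathsf{Risk}(t)$.** This starts at $s_0$. It repeatedly stops with probability $\frac12$ and otherwise plays a uniformly random action. If it stops at $t$, it runs $\mathsf{Return}(t)$. If it stops elsewhere, it wins. Its value is $1-\lambda_t$, where $\lambda_t=\Pr[\text{stop at }t]\cdot\theta_t$. Thus
$$\lambda_t\le\theta_t,\qquad \lambda_t>0\iff t\text{ is reachable and }t\notin W.\tag{6}$$

**$\mathsf{Play}(t)$.** This can start at any state. The agent chooses actions for as long as it likes. At the current state $x$, it may stop, and then either run $\mathsf{Return}(x)$ or reset and run $\mathsf{Risk}(t)$.

Assume $\lambda_t>0$. Stopping at $x$ is worth
$$\max\{1-\theta_x,\,1-\lambda_t\}=1-\lambda_t+\lambda_t\,g_t(x),\qquad g_t(x)=\max\{0,\,1-\theta_x/\lambda_t\}.$$
Let $V^t(x)$ be the supremum, over policies and stopping rules from $x$, of the expected value of $g_t$ at the stopping state. Never stopping counts as $0$.

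The value of $\mathsf{Play}(t)$ from $x$ is $1-\lambda_t+\lambda_tV^t(x)$. It is at most this because never stopping earns nothing. It is at least this because any stopping rule can be truncated at a large finite time. Put $Q^t(s,a)=\sum_xP(s,a,x)V^t(x)$.

**Lemma C.1.** *Let $\lambda_t>0$, and let $B\subseteq S$ contain every reachable $x\notin W$ with $\lambda_x<\lambda_t$. Then, for every reachable $s$ and every $a$,*
$$0\le r_s\big(Q^t(s,a)-Q_W(s,a)\big)\le\sum_{y\in B}r_y.$$

*Proof.* We have $g_t=1$ on $W$. By (6), $g_t(x)=0$ whenever $\lambda_x\ge\lambda_t$. So $\mathbf 1_W\le g_t\le\mathbf 1_W+\mathbf 1_B$ on reachable states. It follows that
$$Q_W(s,a)\le Q^t(s,a)\le Q_W(s,a)+\sum_{y\in B}Q_{\{y\}}(s,a).$$
Finally, $r_sQ_{\{y\}}(s,a)\le r_y$, since one way to reach $y$ is to reach $s$ and play $a$ first. ∎

### C.2 The Bets

For every two states $t,t'$, add a bet between $\mathsf{Risk}(t)$ and $\mathsf{Risk}(t')$.

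Next, introduce a symbol $*$ with $r_*=0$, and let navigating to $*$ lose. Add a bet $(t,p,p',y)$ for every $t\in S$, every $y\in S\cup\{*\}$, and all distinct pairs $p=(s,a)$ and $p'=(s',a')$:

| Move | With probability $\frac1{n+1}$ | With probability $\frac n{n+1}$ |
|---|---|---|
| yes | navigate to $s$, play $a$, run $\mathsf{Play}(t)$ | navigate to $y$, reset, run $\mathsf{Risk}(t)$ |
| no | navigate to $s'$, play $a'$, run $\mathsf{Play}(t)$ | navigate to $y$, win |

If $r_s=r_{s'}=r$ and $\lambda_t>0$, the values of this bet satisfy
$$Y-N=\frac{\lambda_t}{n+1}\Big(r\big(Q^t(p)-Q^t(p')\big)-n\,r_y\Big).\tag{7}$$

Every reset leads into a $\mathsf{Risk}$ experiment, which never resets. So each run has at most one reset.

There are $O(n^4|A|^2)$ new bets. They share their experiments, which together need $O(n^3|A|)$ states. With Lemma 4.1, the total size is $O(n^4|A|^2)$.

### C.3 The Comparator

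By the ranking argument of Appendix B, the decoder can order $S\setminus Z$ as $t_1,\dots,t_k$ with $\lambda_{t_1}\ge\dots\ge\lambda_{t_k}$. Put $B_i=\{t_{i+1},\dots,t_k\}$.

Say that *stage $i$ prefers $p$ to $p'$* if the bets $(t_i,p,p',y)$ are answered yes for all $y\in B_i\cup\{*\}$. The winner between $p$ and $p'$ is the pair preferred at the first stage that has a preference. If that stage prefers each to the other, or no stage has a preference, the winner is arbitrary.

Suppose $r_s=r_{s'}=r>0$ and $Q_W(p)>Q_W(p')$. We show that $p$ wins.

Since $Z$ agrees with $W$ on reachable states, (6) shows that the reachable states of $S\setminus Z$ are exactly $t_1,\dots,t_j$, for some $j$. We have $j\ge1$. Otherwise every reachable state would be good, and $Q_W(p)=Q_W(p')=1$.

Let $i\le j$, and choose $y\in B_i\cup\{*\}$ with $r_y$ maximal. Lemma C.1 applies with $t=t_i$ and $B=B_i$. It gives
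$$r\big(Q^{t_i}(p')-Q^{t_i}(p)\big)\le r\big(Q_W(p')-Q_W(p)\big)+n\,r_y<n\,r_y.$$
By (7), the bet $(t_i,p',p,y)$ is answered no. So no stage $i\le j$ prefers $p'$.

At stage $j$, every $y\in B_j\cup\{*\}$ has $r_y=0$. Lemma C.1 then gives $Q^{t_j}=Q_W$ at both pairs. By (7), all the bets $(t_j,p,p',y)$ with such $y$ are answered yes. So stage $j$ prefers $p$.

The first stage with a preference is therefore at most $j$, and it prefers only $p$. This gives a comparator computable in polynomial time, and Lemma 4.1 completes the proof. ∎
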